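# One Layer at a Time: An Exponential Depth Hierarchy for Alternating SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsiolis, Mousavi-Hosseini and Erdogdu showed that updating the upper layers of a network first, at a large learning rate, lets SGD beat the information exponent of a single-index model. They asked how the sample complexity of this *alternating SGD* depends on depth. We prove that every layer can matter exponentially. For each depth $D\ge2$, even one growing with the dimension $d$, we give an explicit target that a ReLU network of depth $D+1$ learns in $\tilde O(d^2)$ steps. Under noisy population updates of polynomial size, every network of depth $D$ needs $e^{\Omega(d)}$ steps, whatever its width, activations and learning rates. We also prove lower bounds for exact single-sample training. A depth-two network approximates the target, so the hierarchy comes from training alone. Finally, for every fixed link and depth, we determine the sample complexity of a first-layer neuron up to logarithmic factors. A randomly initialized sigmoid network attains it without sign assumptions, and no learning rate schedule improves on it.

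## 1 Introduction

Gaussian single-index models are a standard setting for asking how much data gradient methods need to find a hidden feature. For online SGD the answer is about $d^{(p-1)\vee1}$ samples, where $p$ is the *information exponent* of the link [BGJ21]. Algorithms that transform the label are governed by the *generative exponent*, which can be far smaller [DPLB24]. Reusing a batch produces such a transformation implicitly [DTA+24, LOSW24, ADK+24].

Tsiolis, Mousavi-Hosseini and Erdogdu [TME25] showed that this gain requires a large learning rate. They also introduced alternating SGD, in which the first layer is updated through upper layers that have just been updated on the same sample. At depth $D$ the resulting update contains $y,y^2,\dots,y^D$.

Their guarantee for deep networks assumes positivity of certain Hermite coefficients, which they verify in special cases. Their lower bound concerns a fixed polynomial update with a small first-layer learning rate. They leave open both a generally applicable activation and a precise account of the role of depth.

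### 1.1 Our Contributions

We study the following question.

> *Can a larger learning rate, a wider network or a better activation make up for one missing layer?*

- **An exponential hierarchy (Theorem 2).** For every $D\ge2$ we separate depth $D+1$ from depth $D$ on an explicit target, with constants independent of $D$. The lower bound covers all architectures under noisy large-batch training. Two further lower bounds cover exact single-sample training with a narrow first layer.
- **The complexity of every link at every depth (Theorem 3).** A first-layer neuron needs $\tilde\Theta(d^{(p_{\le K}-1)\vee1})$ samples. Here $p_{\le K}$ is the least information exponent among the first $K$ powers of the link, and $K$ is determined by the depth. The upper bound uses sigmoids, Gaussian initialization and the squared loss.
- **The order of updates changes the required depth exponentially (Section 4.1).** The algorithm of [TME25] has $K=D$. Updating each layer in place during one backward pass gives $K=2^{D-1}$.
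- **Every dependence on depth occurs (Section 4.3).** Any finite nonincreasing sequence of positive integer sample exponents is realized by a polynomial link.

Section 2 defines the algorithms, Section 3 states the main results, and Section 4 gives consequences. Section 5 explains the ideas. Complete proofs are in the appendices.

**Notation.** Asymptotics are in $d$, and "with high probability" means with probability $1-o(1)$. We write $\varphi$ for the standard Gaussian density and $\mathrm{He}_i$ for the probabilist's Hermite polynomials. The Hermite coefficients of $g$ are $\hat g_i=\mathbb E[g(z)\mathrm{He}_i(z)]$. The Chebyshev polynomials satisfy $T_j(\cos t)=\cos jt$. The constants $c,C>0$ may change from line to line.

### 1.2 Related Work

**Label Transformations.** Lee et al. [LOSW24] showed that powers of the label can reach the generative exponent. Joshi et al. [JMS24] studied query classes that allow only the transformations induced by a given loss. Oko et al. [OSSW24] constructed polynomials whose first several powers all have large information exponent. Powers of the link also govern sensitivity to label noise [DKLM26].

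**Depth Separation.** Telgarsky [Tel16] separated depths in approximation by iterating a two-to-one map in the forward pass. We use the same idea in the backward pass. Safran [Saf26] proved an approximation hierarchy across adjacent depths of ReLU networks. Separations with training guarantees compare two layers with three [SL22], or constant with logarithmic depth [RWL26]. In those results the shallow network cannot represent the target. To our knowledge, no earlier result separates every pair of adjacent depths for a gradient-based training rule on targets that depth two can represent.

**Lower Bounds for Gradient Methods.** The hardness of oscillatory targets for ordinary gradients is known [Sha18]. Our bound for noisy training uses the comparison with a target-independent process from Abbe and Sandon [AS20]. Barzilai and Shamir [BS26] analyze exact ordinary SGD under conditions on the step size and a gradient condition number. Our single-neuron bound needs neither condition and allows updates that are nonlinear in the label.

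## 2 Problem Setup

We observe independent samples
$$
y=\sigma_*(\langle x,\theta\rangle)+\zeta,\qquad x\sim\mathcal N(0,I_d),\qquad \theta\in\mathbb S^{d-1}.
$$
The link $\sigma_*$ is not almost everywhere constant and has polynomial growth. The noise $\zeta$ is independent and sub-Weibull. The *risk* of a predictor $f$ is $\mathbb E[(f(x)-\sigma_*(\langle x,\theta\rangle))^2]$.

**Definition (Exponents).** Let $\mathrm{IE}(g)=\min\{i\ge1:\hat g_i\ne0\}$, with $\min\emptyset=\infty$, and
$$
p_{\le K}=\min_{1\le k\le K}\mathrm{IE}(\sigma_*^k).
$$
The generative exponent $p_*$ is the least information exponent of a square-integrable function of $\sigma_*$.

A network of depth $D\ge2$ computes
$$
z_1=Wx+b_1,\qquad h_\ell=\sigma(z_\ell),\qquad z_{\ell+1}=A_{\ell+1}h_\ell+b_{\ell+1},\qquad f(x)=z_D\in\mathbb R .
$$
The activation may differ between units. In Algorithm 1 the matrix $W\in\mathbb R^{N\times d}$ has orthonormal rows and is initialized uniformly. We put $\Pi_W=I_d-W^\top W$, and write $w$ for the single row when $N=1$.

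**Algorithm 1 (Deep alternating SGD).** With learning rates $\eta,\gamma>0$, repeat:

1. Draw a fresh sample, run the forward pass, and set $\delta_D=\tilde\delta_D=y-f(x)$.
2. For $\ell=D,\dots,2$, set
$$
\tilde A_\ell=A_\ell+\eta\,\delta_\ell h_{\ell-1}^\top,\qquad
\tilde\delta_{\ell-1}=\sigma'(z_{\ell-1})\odot\tilde A_\ell^\top\tilde\delta_\ell,
$$
$$
\delta_{\ell-1}=\begin{cases}\sigma'(z_{\ell-1})\odot A_\ell^\top\delta_\ell&\text{(two-pass order)},\\ \tilde\delta_{\ell-1}&\text{(in-place order)}.\end{cases}
$$
3. Set $W'=W+\gamma\,\tilde\delta_1(\Pi_Wx)^\top$ and $W\leftarrow(W'W'^\top)^{-1/2}W'$.

For $N=1$, step 3 is spherical SGD. The two-pass order is the rule of [TME25, Appendix C.4], written for the squared loss. The in-place order is backpropagation in which each layer is updated before the error passes through it.

As in [TME25], our upper bounds discard $\tilde A_\ell$ after each sample and keep the biases fixed. Our lower bounds allow the upper layers and biases to change arbitrarily between samples. They also allow layer-dependent learning rates chosen from the past, and the correlation loss $\delta_D=y$.

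**Lemma 1.** *Let $K(D)=D$ for the two-pass order and $K(D)=2^{D-1}$ for the in-place order. Every $\delta_\ell$ and $\tilde\delta_\ell$ is a polynomial in $y$ of degree at most $K(D)$, whose coefficients depend on $x$ only through $Wx$. With a common rate $\eta$,*
$$
\tilde\delta_1=\sum_{k=1}^{K(D)}\eta^{k-1}C_k(z_1)\,(y-f)^k, \tag{1}
$$
*where $C_k$ does not depend on $\eta$ or $b_D$.*

*Proof.* We have $\tilde A_\ell^\top\tilde\delta_\ell=A_\ell^\top\tilde\delta_\ell+\eta\langle\delta_\ell,\tilde\delta_\ell\rangle h_{\ell-1}$. In the two-pass order $\delta_\ell$ is linear in $y-f$, so each layer adds at most one to the degree. In the in-place order each layer at most doubles it. The form (1) follows by induction. ∎

To treat unrestricted architectures we use the usual model of noisy mini-batch training [AS20].

**Definition (Noisy training).** At each step the learner chooses a network, its weights and its learning rates, using its past observations. No constraint is placed on $W$. It selects any collection $\Psi(x,y)$ of the per-sample directions $\tilde\delta_1x^\top$, $\delta_\ell h_{\ell-1}^\top$, $\delta_\ell$, $\tilde\delta_\ell$, and observes
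$$
V=\frac1B\sum_{i=1}^B\Psi(x_i,y_i)+\tau Z,\qquad Z\sim\mathcal N(0,I),
$$
on a fresh batch. The value $B=\infty$ means the population average. We require
$$
\mathbb E_x\max_{|y|\le1}\|\Psi(x,y)\|^2\le G^2
$$
at every step. The learner may output any predictor computed from its observations.

## 3 Sample Complexity as a Function of Depth

The hierarchy is witnessed by the link
$$
\sigma_*(z)=\cos\Big(\omega z-\frac zM\sin(M\omega z)\Big). \tag{2}
$$
For the parameters below, predicting zero has risk $\frac12+o(1)$.

**Theorem 2 (Depth hierarchy).** *Fix either order of updates. Let $D\ge2$ depend arbitrarily on $d$, let $M=K(D+1)$, and let $\log d\le\omega\le\sqrt d$. Take the link (2), $\zeta=0$ and $\theta$ uniform. The following hold with high probability, with absolute constants.*

**(a) Depth $D+1$ succeeds.** *There is a width-one ReLU network of depth $D+1$, with upper layers depending only on $D$, for which Algorithm 1 with $\eta=2$ and $\gamma=(d\omega^2\log d)^{-1}$ reaches*
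$$
\langle w,\theta\rangle=1-o(\omega^{-2})\quad\text{after}\quad O(d\omega^2\log^2d)\ \text{steps}.
$$
*A readout fitted to $\langle w,x\rangle$ in $O(\omega^2\log^3d)$ further steps has risk $o(1)$. The same holds under noisy training for all $B\in\mathbb N\cup\{\infty\}$ and $\tau\in[0,1]$, with $G^2=O(d)$.*

**(b) Depth $D$ fails for every architecture.** *Noisy training of networks of depth at most $D$ has risk at least $\frac12-o(1)$ whenever the number of steps satisfies*
$$
T=o\Big(\frac{\tau^2}{G^2}\min\{B,e^{c\omega^2}\}\Big).
$$

**(c) Depth $D$ fails under exact SGD.** *Run Algorithm 1 on any network of depth at most $D$ with $N=o(d)$ first-layer neurons, for $T\le e^{c\omega^2}$ steps. Suppose that*
$$
\mathbb E\Big[\max_{|y|\le1}\|\gamma_t\tilde\delta_1\|^2\,\Big|\,\text{past}\Big]\le s_t^2
$$
*for deterministic numbers with $\sum_{t<T}s_t^2=o(1)$. Then, at every step, every function of $Wx$ has risk at least $\frac12-o(1)$.*

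**(d) No learning rate helps a single neuron.** *If $D$ is fixed and $N=1$, the conclusion of (c) holds for $\exp(c\min\{\omega^2,d^{1/12}\})$ steps with no condition on the step sizes.*

Parts (c) and (d) use one sample per step and no added noise. The learner in (a) has $\sum_ts_t^2=o(1/d)$, well inside the range allowed by (c).

The next theorem treats every fixed link, allows label noise, and uses a random network.

**Theorem 3 (Every link at every depth).** *Fix $\sigma_*$, the law of $\zeta$, a depth $D\ge2$ and an order of updates. Let $p=p_{\le K(D)}$ and $N=1$.*

**(a)** *Use sigmoid activations, any fixed upper widths, and independent standard Gaussian upper weights and biases. Take any fixed $\eta>0$ and $\gamma=d^{-(p/2\vee1)}/\log^3d$. There is $c>0$, independent of $d$, such that with probability at least $c$, Algorithm 1 reaches $|\langle w,\theta\rangle|\ge c$ within $O(d^{(p-1)\vee1}\log^5d)$ steps.*

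**(b)** *For every $a>0$ there is $C$ such that, for all activations, upper layers and learning rate schedules, and all large $d$,*
$$
\mathbb P\Big(|\langle w^{(t)},\theta\rangle|\ge\log^{-a}d\ \text{ for some }t\le d^{(p-1)\vee1}/\log^Cd\Big)\le e^{-\frac12\log^2d}.
$$

Among $\log d$ independent copies of the network in (a), one succeeds with high probability. The architecture of [TME25] is a sum of branches with $N=1$, and these decouple under the correlation loss. A union bound extends (b) to polynomially many such branches.

## 4 Examples

### 4.1 The Size of the Gap

Take $B=\infty$, $\tau=1$ and $G=\mathrm{poly}(d)$ in Theorem 2. The numbers of steps are as follows.

| Frequency | Sufficient at depth $D+1$ | Necessary at depth $D$ |
|---|---|---|
| $\omega=\log d$ | $O(d\log^4d)$ | $d^{\Omega(\log d)}$ |
| $\omega=\sqrt d$ | $O(d^2\log^2d)$ | $e^{\Omega(d)}$ |

The proofs of (b) and (c) use the depth only to ensure that the update has degree less than $M$ in $y$. They therefore apply to ordinary backpropagation on the squared loss at any depth. They also show that the target learned by the in-place order at depth $D+1$ requires depth $2^D$ under the two-pass order.

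### 4.2 Reaching the Generative Exponent

Let $I$ be the least integer with $\mathrm{IE}(\sigma_*^I)\le p_*\vee2$. It is finite for every polynomial link [LOSW24, Proposition 6]. Theorem 3 gives the exact depth at which the generative exponent takes over.

**Corollary 4.** *In the setting of Theorem 3, the rate $\tilde O(d^{(p_*-1)\vee1})$ is attainable by the two-pass order if and only if $D\ge I$. It is attainable by the in-place order if and only if $D\ge1+\log_2I$.*

### 4.3 Arbitrary Dependence on Depth

The next result strengthens the construction of [OSSW24] by prescribing every exponent exactly.

**Proposition 5.** *For any positive integers $p_1,\dots,p_K$ there is a polynomial $\sigma_*$ with $\mathrm{IE}(\sigma_*^k)=p_k$ for all $k\le K$.*

Given integers $e_2\ge\dots\ge e_{D_0}\ge1$, choose the $p_k$ so that $p_{\le K(D)}=e_D+1$. By Theorem 3, this one polynomial link has sample complexity $\tilde\Theta(d^{e_D})$ at each depth $2\le D\le D_0$. Thus arbitrary polynomial gaps between adjacent depths occur even with random initialization and noisy labels.

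## 5 Proof Sketch

The link (2) is a phase-modulated wave. The spectrum of $T_j\circ\sigma_*$ consists of narrow bands around the frequencies $(j-nM)\omega$, $n\in\mathbb Z$. For $1\le j<M$, every band is far from zero, so Gaussian averaging erases it. An update of degree less than $M$ in the label therefore has exponentially small drift toward $\theta$. For $j=M$, one band sits at zero and carries the slowly varying Bessel function $J_1(z)$.

One more layer exposes this band at full strength. With weight $4$, activation value $1$ and learning rate $2$, an in-place step maps the error by
$$
\delta\longmapsto4\delta+2\delta^2=T_2(1+\delta)-1 .
$$
The backward pass thus composes $T_2$ with itself. It remains bounded while its degree doubles, which is why the constants do not depend on $D$.

For the lower bound with unrestricted learning rates, let $m=\langle w,\theta\rangle$, and let $S$ be the signal in one sample. A step of size $\beta\le d^{-1/2}$ increases $m^2$ by about $|m|\beta S$ on average, while normalization decreases it by about $m^2\beta^2d$. The net gain is $O(S^2/d)$ for every such $\beta$. Larger steps erase the alignment.

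## 6 Conclusion

A large learning rate makes the nonlinear terms of alternating SGD effective, and the depth determines which terms exist. One missing layer can cost exponentially many steps.

The hierarchy concerns alternating SGD, and we make no such claim for ordinary backpropagation. Theorem 2(a) uses prescribed upper weights and exact labels, since the useful part of the label has size about $1/M$. Our upper bounds discard the upper-layer updates. Our lower bounds do not cover noiseless single-sample training of fully connected networks with $\Omega(d)$ first-layer neurons.

## A Technical Background

For a unit vector $w$ write
$$
m=\langle w,\theta\rangle,\quad u=\langle w,x\rangle,\quad z=\langle\theta,x\rangle,\quad \xi=\langle\theta,\Pi_wx\rangle,\quad R=\|\Pi_wx\|.
$$
Then $z=mu+\xi$, where $\xi\sim\mathcal N(0,1-m^2)$, and $(\xi,R)$ is independent of $u$.

### A.1 Hermite Polynomials

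**Lemma 6.** *For $g\in L^2(\varphi)$ and $|m|<1$,*
$$
\mathbb E[g(z)\xi\mid u]=(1-m^2)\sum_{i\ge1}\frac{\hat g_i}{(i-1)!}\,m^{i-1}\mathrm{He}_{i-1}(u). \tag{3}
$$
*If $\mathrm{IE}(g)\ge p$, $|u|\vee1\le L$ and $|m|L\le\frac18$, its absolute value is at most $C_p\|g\|_2(|m|L)^{p-1}$.*

*Proof.* For $g=\mathrm{He}_i$, use Stein's lemma and $\mathbb E[\mathrm{He}_{i-1}(z)\mid u]=m^{i-1}\mathrm{He}_{i-1}(u)$. Both sides are continuous in $g\in L^2(\varphi)$. For the right side this follows from $|\hat g_i|\le\sqrt{i!}\,\|g\|_2$ and Cramér's bound $|\mathrm{He}_j(u)|\le2\sqrt{j!}\,e^{u^2/4}$.

The identity $\mathrm{He}_j(u)=\mathbb E(u+\mathrm iZ)^j$ gives $|\mathrm{He}_j(u)|\le(|u|+\sqrt j)^j\le\sqrt{j!}\,(4L)^j$. Hence the $i$th term is at most $\|g\|_2\sqrt i\,(4|m|L)^{i-1}$, and the bound follows by summation. ∎

### A.2 Bessel Functions

We use the following classical facts for real $x,t$:
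$$
e^{-\mathrm ix\sin t}=\sum_{n\in\mathbb Z}J_n(x)e^{-\mathrm int},\qquad J_n(x)=\frac1{2\pi}\int_0^{2\pi}e^{\mathrm i(x\sin t-nt)}\,dt. \tag{4}
$$
Also $|J_n(x)|\le|x/2|^{|n|}/|n|!$ and $2J_n'=J_{n-1}-J_{n+1}$. Therefore
$$
\sum_n|J_n(x)|\le2e^{|x|/2},\qquad\sum_n|J_n'(x)|\le2e^{|x|/2}. \tag{5}
$$
Finally,
$$
J_1'(x)=\frac1\pi\int_0^\pi\sin^2t\,\cos(x\sin t)\,dt\ \ge\ \frac12-\frac{3x^2}{16}. \tag{6}
$$

## B Proof of the Depth Hierarchy

Throughout, $M\ge3$ and $K(D)<M$. Part (d) is proved in Appendix C.3.

### B.1 The Spectral Gap

Let $F_j=T_j\circ\sigma_*$.

**Lemma 7.** *For large $d$, uniformly in $M$, the following hold.*

1. *If $a\in\mathbb R$ and $\xi\sim\mathcal N(0,s)$ with $s\in[\frac12,1]$, then*
$$
\sum_{j=1}^{M-1}\big(|\mathbb EF_j(a+\xi)|+|\mathbb E[F_j(a+\xi)\xi]|\big)\le e^{-\omega^2/5}.
$$
2. *For square-integrable $f_1,\dots,f_{M-1}$ and uniform $\theta$,*
$$
\mathbb E_\theta\Big(\sum_j\mathbb E_x[f_j(x)F_j(\langle x,\theta\rangle)]\Big)^2\le e^{-c\omega^2}\sum_j\|f_j\|_2^2 .
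$$
3. *For every unit vector $w$, we have $|\mathbb E[u_+F_j'(z)]|\le C/\omega$ for $1\le j<M$, and $\mathbb E[u_+F_M'(z)]\ge\varphi(0)/8-C/\omega$.*

*Proof.* By (4), for $1\le j\le M$,
$$
F_j(z)=\operatorname{Re}\sum_{n\in\mathbb Z}J_n(jz/M)\,e^{\mathrm i(j-nM)\omega z}. \tag{7}
$$
The bound (5) justifies termwise Gaussian integration. Put $l=j-nM$. By the integral in (4), the $(j,n)$ term is an average of unimodular multiples of $e^{\mathrm i\nu z}$ with $|\nu-l\omega|\le1$. For $1\le j<M$, the map $(j,n)\mapsto l$ is injective and avoids zero.

*Part 1.* We have $|\mathbb Ee^{\mathrm i\nu\xi}|=e^{-s\nu^2/2}$ and $|\mathbb E[\xi e^{\mathrm i\nu\xi}]|=s|\nu|e^{-s\nu^2/2}$. The sum is therefore at most
$$
\sum_{l\ne0}(2+|l|\omega)\,e^{-(|l|\omega-1)^2/4}\le e^{-\omega^2/5}.
$$

*Part 2.* Regard $f=(f_j)$ and $F_\theta=(F_j(\langle\cdot,\theta\rangle))_{j<M}$ as vectors in one Hilbert space. For an independent copy $\theta'$,
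$$
\mathbb E_\theta\langle f,F_\theta\rangle^2=\langle f\otimes f,\ \mathbb E\,F_\theta\otimes F_\theta\rangle\le\|f\|^2\big(\mathbb E\langle F_\theta,F_{\theta'}\rangle^2\big)^{1/2}.
$$
Let $\rho=\langle\theta,\theta'\rangle$. Standard Gaussians $z,z'$ with correlation $\rho$ satisfy
$$
|\mathbb Ee^{\mathrm i(\nu z+\nu'z')}|\le e^{-(1-|\rho|)(\nu^2+\nu'^2)/2}.
$$
Since $|\nu|\ge|l|\omega/2$ in band $l$,
$$
|\langle F_\theta,F_{\theta'}\rangle|\le\Big(\sum_{l\ne0}e^{-(1-|\rho|)l^2\omega^2/8}\Big)^2 .
$$
This is at most $e^{-c\omega^2}$ when $|\rho|\le\frac12$. By comparison with an integral, it is always at most $(1-|\rho|)^{-1}$. The density of $\rho$ is at most $\sqrt d\,(1-\rho^2)^{(d-3)/2}$, so
$$
\mathbb E\big[(1-|\rho|)^{-2}\mathbf 1_{|\rho|>1/2}\big]\le e^{-cd}\le e^{-c\omega^2}.
$$

*Part 3.* The function $r(z)=\mathbb E[u_+\mid z]$ is convex and $1$-Lipschitz, with $0\le r(0)\le1$. Its second derivative is a measure of mass at most one. Hence $q=r\varphi$ satisfies
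$$
\int e^{|z|/2}\big(|q'|\,dz+d|q''|\big)\le C
$$
uniformly in $m$. We have $\mathbb E[u_+F_j'(z)]=-\int F_jq'$.

In each term of (7) with $l\neq0$, integrate $e^{\mathrm il\omega z}$ by parts once. This bounds the term by $\omega^{-1}$ times the total variation of $J_n(jz/M)q'(z)$. By (5), these bounds sum to at most $C/\omega$.

A term with $l=0$ occurs only for $j=M$, and it equals $J_1(z)$. Since $\mathbb Eu_+=\varphi(0)$ and $\mathbb E[u_+z^2]=(1+m^2)\varphi(0)$, inequality (6) gives $\mathbb E[u_+J_1'(z)]\ge\varphi(0)/8$. ∎

Part 1 also gives $\mathbb Ey^2=\frac12(1+\mathbb EF_2)=\frac12+o(1)$.

### B.2 The Network of Depth $D+1$

Use ReLU units of width one, $\eta=2$, $b_1=0$ and $A_2=0$. Then $z_2,\dots,z_{D+1}$ do not depend on $x$, and the biases can give them any values. Choose $z_{D+1}=1$ and $z_2,\dots,z_D>0$. Thus
$$
\delta_{D+1}=y-1,\qquad \tilde\delta_1=2u_+\delta_2\tilde\delta_2 .
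$$

*In-place order, $M=2^D$.* Take $A_\ell=4$ for $\ell\ge3$ and $z_2=\dots=z_D=1$. Then $1+\delta_{\ell-1}=T_2(1+\delta_\ell)$ for $\ell\ge3$. Hence $\delta_2=T_{M/2}(y)-1$ and
$$
\tilde\delta_1=u_+\big(T_M-4T_{M/2}+3\big)(y).
$$

*Two-pass order, $M=D+1$.* Take $A_\ell=1$ for $\ell\ge3$ and $z_\ell=1/(2-2r_\ell)$, where $r_2,\dots,r_D$ are the roots of $T_{M-2}$. Then $\delta_\ell=y-1$ for $\ell\ge2$, and
$$
\tilde\delta_2=(y-1)\prod_{\ell=2}^D\frac{y-r_\ell}{1-r_\ell}=(y-1)T_{M-2}(y).
$$
Hence $\tilde\delta_1=u_+\big((T_2-4T_1+3)T_{M-2}\big)(y)$.

Using $2T_aT_b=T_{a+b}+T_{|a-b|}$, we obtain in both cases
$$
\tilde\delta_1=u_+\sum_{j=0}^Mq_jT_j(y),\qquad q_M\ge\tfrac12,\qquad\sum_j|q_j|\le8 .
$$
Stein's lemma in $\xi$ and Lemma 7(3) now give, for every $m\in[-1,1]$,
$$
\mathbb E[\tilde\delta_1\xi]=(1-m^2)\sum_jq_j\,\mathbb E[u_+F_j'(z)]\ \ge\ \frac{1-m^2}{50}. \tag{8}
$$

### B.3 Proof of Theorem 2(a)

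**Recovery.** Let $V_t$ be the observed noisy average of $\Psi=\tilde\delta_1x$, and put $v_t=\Pi_{w^{(t)}}V_t$. The next iterate is the normalization of $w^{(t)}+\gamma v_t$. Algorithm 1 is the case $B=1$, $\tau=0$.

Since $|\tilde\delta_1|\le8u_+$, we have $G^2=O(d)$. Conditionally on the past, $\mathbb E\langle\theta,v_t\rangle^2\le C$ and $\mathbb E\|v_t\|^2\le Cd$. The identity $m_t+\gamma\langle\theta,v_t\rangle=m_{t+1}\sqrt{1+\gamma^2\|v_t\|^2}$ and the bound $m_{t+1}\le1$ give
$$
m_{t+1}\ge m_t+\gamma\langle\theta,v_t\rangle-\tfrac12\gamma^2\|v_t\|^2. \tag{9}
$$
Let $T=\lceil200\gamma^{-1}\log d\rceil$, so that $\gamma^2dT=O(\omega^{-2})=o(1)$.

Let $\mathcal A_t$ be the event that $m_s\ge-\frac12$ for all $s\le t$. Sum (9) over time. The drift is nonnegative by (8). With high probability, $m_0=o(1)$, the martingale part is uniformly $o(1)$ by Doob's inequality, and the quadratic terms sum to $o(1)$ by Markov's inequality. Thus $\mathbb P(\mathcal A_T)\to1$.

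On $\mathcal A_t$ we have $1-m_t^2\ge\frac12(1-m_t)$. By (8) and (9), the numbers $e_t=\mathbb E[(1-m_t)\mathbf 1_{\mathcal A_t}]$ satisfy
$$
e_{t+1}\le(1-\gamma/100)\,e_t+C\gamma^2d .
$$
Therefore $e_T\le2d^{-2}+C\gamma d\le C/(\omega^2\log d)$. Markov's inequality gives $1-m_T=o(\omega^{-2})$ with high probability.

**Readout.** Since $|\sigma_*'(z)|\le2\omega(1+|z|)$,
$$
\|\sigma_*(u)-\sigma_*(z)\|_2^2\le C\omega^2(1-m_T)=o(1).
$$
Split $\mathbb R$ into $N'=\lceil\omega\log d\rceil$ intervals $I_i$ of equal Gaussian mass. Those meeting a fixed compact set have length $O(1/N')$. Since $\sigma_*$ is bounded, some function of $u$ that is constant on these intervals has risk $o(1)$. The best one takes the value $N'\mathbb E[y\mathbf 1_{u\in I_i}]$ on $I_i$.

The vector $(y\mathbf 1_{u\in I_i})_i$ is the output-layer direction of a depth-two network with indicator units and zero output weights. Average its noisy observations over $n=\lceil N'^2\log d\rceil$ steps and multiply by $N'$. The expected additional risk is at most $N'^2(1/N'+\tau^2)/n=o(1)$. ∎

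### B.4 Proof of Theorem 2(b)

Condition on the learner's internal randomness. By Lemma 1, each selected direction has the form $\Psi=\sum_{j<M}\Psi_j(x)T_j(y)$. Averaging $\|\Psi\|^2$ over $y=\cos t$, with $t$ uniform, shows that
$$
\sum_{j\ge1}\mathbb E\|\Psi_j\|^2\le2G^2 .
$$
Let $\mu_\theta=\mathbb E\Psi$ and $\mu_0=\mathbb E\Psi_0$. For fixed $\Psi$, Lemma 7(2), applied to each coordinate, gives
$$
\mathbb E_\theta\|\mu_\theta-\mu_0\|^2\le2G^2e^{-c\omega^2}.
$$

Let $\mathsf P_\theta$ be the law of the sequence of observations. Let $\mathsf Q$ be its law when every observation is replaced by $\mu_0+\tau Z$. The law $\mathsf Q$ does not depend on $\theta$.

Given the past, the next observation under $\mathsf P_\theta$ is a mixture of Gaussians centered at the batch mean. By convexity of relative entropy in its second argument, the conditional divergence from $\mathsf Q$ to $\mathsf P_\theta$ is at most
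$$
\frac{\|\mu_\theta-\mu_0\|^2+G^2/B}{2\tau^2}.
$$
The chain rule averages this over histories drawn from $\mathsf Q$, under which $\Psi$ is independent of $\theta$. Thus
$$
\mathbb E_\theta\,\mathrm{KL}(\mathsf Q\,\|\,\mathsf P_\theta)\le\frac{TG^2}{\tau^2}\Big(e^{-c\omega^2}+\frac1B\Big)=o(1).
$$
By Pinsker's inequality it suffices to bound the risk under $\mathsf Q$.

There the output $f$ is independent of $\theta$. If $0<\|f\|_2<\infty$, its risk is at least
$$
\mathbb Ey^2-\mathbb E[f(x)F_1(z)]^2/\|f\|_2^2 .
$$
The second term has mean at most $e^{-c\omega^2}$ over $\theta$, by Lemma 7(2). Markov's inequality finishes the proof. The cases $\|f\|_2\in\{0,\infty\}$ are immediate. ∎

### B.5 Proof of Theorem 2(c)

Now let $m_t=W^{(t)}\theta\in\mathbb R^N$, $\xi=\langle\theta,\Pi_{W^{(t)}}x\rangle$ and $g(y)=\gamma_t\tilde\delta_1$. Since $W'W'^\top=I+\|\Pi_Wx\|^2gg^\top\succeq I$,
$$
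\|m_{t+1}\|^2\le\|m_t+g\xi\|^2=\|m_t\|^2+2\langle m_t,g\rangle\xi+\|g\|^2\xi^2 .
$$
Suppose $\|m_t\|\le\frac12$, and condition on the past and on $Wx$. Then $z$ is a constant plus $\xi\sim\mathcal N(0,1-\|m_t\|^2)$. The function $\langle m_t,g(y)\rangle$ is a fixed polynomial of degree less than $M$. Its Chebyshev coefficients are at most $2\max_{|y|\le1}\|g(y)\|$ in absolute value. Applying Lemma 7(1) and averaging over $Wx$ gives
$$
\mathbb E[\|m_{t+1}\|^2\mid\text{past}]\le\|m_t\|^2+4s_te^{-\omega^2/5}+s_t^2 .
$$
Stop when $\|m_t\|$ first exceeds $\frac12$. Since $\mathbb E\|m_0\|^2=N/d$,
$$
\frac14\,\mathbb P\Big(\max_{t\le T}\|m_t\|>\tfrac12\Big)\le\frac Nd+4e^{-\omega^2/5}\Big(T\sum_ts_t^2\Big)^{1/2}+\sum_ts_t^2 .
$$
This is $o(1)$ for $T\le e^{\omega^2/5}$.

Whenever $\|W\theta\|\le\frac12$, Lemma 7(1) gives $|\mathbb E[y\mid Wx]|\le e^{-\omega^2/5}$. Every function of $Wx$ then has risk at least $\frac12-o(1)$. ∎

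## C The Sample Complexity of a Single Neuron

### C.1 Proof of Theorem 3(a)

Write $K=K(D)$ and $G_k(z)=\mathbb E[y^k\mid z]$. The function $G_k$ equals $\sigma_*^k$ plus a linear combination of lower powers. Hence $\mathrm{IE}(G_k)\ge p$ for $k\le K$. Moreover, there is a least $k_0\in\{1,\dots,K\}$ with $\mathbb E[y^{k_0}\mathrm{He}_p(z)]\neq0$.

**Population dynamics.** Fix the upper weights and the biases, and let $f(s)$ be the output when $z_1=s$. By (1), $\tilde\delta_1$ is a polynomial in $y$ whose coefficients are bounded functions of $u$. Formula (3) gives, for $|m|\le\frac12$,
$$
\mathbb E[\tilde\delta_1\xi]=\alpha m^{p-1}+O(|m|^p),\qquad
\alpha=\frac{\mathbb E[H(u+b_1)\mathrm{He}_{p-1}(u)]}{(p-1)!}=\frac{(H*\varphi)^{(p-1)}(b_1)}{(p-1)!},
$$
where
$$
H(s)=\sum_{k=1}^K\eta^{k-1}C_k(s)\,\mathbb E\big[(y-f(s))^k\mathrm{He}_p(z)\big].
$$
The error term is uniform over bounded sets of parameters. Each $C_k(s)$ is $\sigma'(s)$ times a bounded function, so $H$ is continuous and integrable.

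We claim that $H(0)\ne0$ almost surely. As a function of the output bias $b_D$, it is a polynomial whose coefficient of degree $K-k_0$ is
$$
\pm\,\eta^{K-1}C_K(0)\binom K{k_0}\mathbb E[y^{k_0}\mathrm{He}_p(z)].
$$
When all weights are positive, the recursion in Lemma 1 gives $C_K(0)>0$, because the sigmoid and its derivative are positive. Thus $H(0)$ is a real analytic function of the parameters that is not identically zero. This proves the claim.

Taking Fourier transforms shows that $b_1\mapsto\alpha$ is not identically zero. If $p\ge2$, this function integrates to zero, so it is positive on an open set. If $p=1$, we may reverse its sign by replacing $\theta$ with $-\theta$ and $\sigma_*(z)$ with $\sigma_*(-z)$.

Consequently there is $c_1>0$ such that, with probability bounded away from zero,
$$
m_0\ge d^{-1/2}\qquad\text{and}\qquad\mathbb E[\tilde\delta_1\xi]\ge c_1m^{p-1}\quad\text{for }0<m\le c_1 .
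$$
Condition on such an initialization.

**Escape.** Put $\lambda=d^{-((p-2)\vee0)/2}$, so that $\gamma=\lambda/(d\log^3d)$. Let $T=\lceil\log^2d/(\gamma\lambda)\rceil$. Then $T=O(d^{(p-1)\vee1}\log^5d)$ and $\gamma^2dT=o(1)$.

Stop when $m_t$ leaves $[\frac12d^{-1/2},c_1]$. With $X_t=\tilde\delta_1\xi/m_t$ and $Y_t=\tilde\delta_1R$,
$$
m_{t+1}=m_t\,\frac{1+\gamma X_t}{\sqrt{1+\gamma^2Y_t^2}} .
$$
Before stopping, $X_t$ has conditional mean at least $c\lambda$, and $X_t^2+Y_t^2$ has conditional mean at most $Cd$.

By Markov's inequality, $\gamma^2\sum_t(X_t^2+Y_t^2)=o(1)$ with high probability. In particular, every $|\gamma X_t|$ is at most $\frac12$. By Doob's inequality, the martingale part of $\gamma\sum_tX_t$ is uniformly $o(1)$. Using $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, we obtain
$$
\log m_t\ge\log m_0+c\gamma\lambda t-o(1)
$$
for all $t\le T$ up to and including the stopping time. This excludes an exit at the lower end. Since $\gamma\lambda T\ge\log^2d$, it forces an exit at the upper end by time $T$. ∎

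### C.2 A Barrier for Arbitrary Step Sizes

**Lemma 8.** *Fix $K$ and $c_0>0$. Let $w^{(0)}$ be uniform, and let $w^{(t+1)}$ be the normalization of $w^{(t)}+g\,\Pi_{w^{(t)}}x$. Here $g=\sum_{k=0}^K\beta_ky^k$, and $\beta$ is any function of the past and of $u$. Let $L\to\infty$, $\varepsilon\to0$ and $L^{10}d^{-1/2}\le m_*\le L^{-2}$. Define*
$$
\mathcal E=\Big\{|\xi|\le L,\ \ \sum_{k=0}^Ky^{2k}\le L^2,\ \ d/2\le R^2\le2d\Big\}.
$$
*Assume the following.*

- *(H1) For every fixed $\beta$, $\mathbb P(|\sum_k\beta_ky^k|\ge c_0\|\beta\|)\ge c_0$.*
- *(H2) If $|m|\le3m_*$ and $|u|\le L$, then $\mathbb P(\mathcal E^c\mid u)\le\varepsilon$ and $|\mathbb E[y^k\xi\mathbf 1_{\mathcal E}\mid u]|\le S$ for $0\le k\le K$.*

*Then, for large $d$ and $1\le T\le dm_*^2/(L^6S^2)$,*
$$
\mathbb P\Big(\max_{t\le T}|m_t|>3m_*\Big)\le T\big(\varepsilon+5e^{-L^2/2}\big).
$$

*Proof.* Fix a state with $m_*\le|m|\le3m_*$, and condition on a value $|u|\le L$. The conditional law $\mathcal N(mu,1-m^2)$ of $z$ is within $o(1)$ of $\mathcal N(0,1)$ in total variation. By (H1), with conditional probability at least $c_0/2$,
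$$
\mathcal E\text{ holds and }|g|\ge c_0\|\beta\|. \tag{10}
$$

Put $r=g^2R^2$. On $\mathcal E$ we have $\xi^2\le R^2m^2/4$, so the change in $m^2$ satisfies
$$
\Delta=\frac{2mg\xi+g^2\xi^2-rm^2}{1+r}\le\frac{2mg\xi-\frac34rm^2}{1+r}. \tag{11}
$$
Let $\kappa=L^2/m_*^2\le d/L^{18}$. We claim that
$$
\mathbb E[e^{\kappa\Delta}\mathbf 1_{\mathcal E}\mid u]\le e^{\vartheta},\qquad\vartheta=C\kappa L^5S^2/d. \tag{12}
$$

*Large steps, $\|\beta\|\ge d^{-1/2}$.* Insert $2mg\xi\le\frac14rm^2+4\xi^2/R^2$ into (11). On $\mathcal E$ this gives
$$
\Delta\le\frac{8L^2}d-\frac{m^2r}{2(1+r)} .
$$
On the event (10) we have $r\ge c_0^2/2$. The left side of (12) is therefore at most
$$
e^{8L^{-16}}\Big(1-\frac{c_0}2\big(1-e^{-cL^2}\big)\Big)\le1 .
$$

*Small steps, $\|\beta\|<d^{-1/2}$.* On $\mathcal E$ we have $|g|\le L/\sqrt d$. Hence $|g\xi|\le|m|/8$ and $1+r\le3L^2$. Writing $\frac1{1+r}=1-\frac r{1+r}$ in (11) gives
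$$
\Delta\le2mg\xi-\frac{m^2r}{2(1+r)}\le U:=2mg\xi-\frac{m^2g^2d}{L^5}.
$$
On $\mathcal E$ we also have $|\kappa U|\le6L^{-6}+9L^{-1}\le1$ and
$$
\kappa U^2\le m^2g^2d\,\big(8L^{-16}+18L^{-6}\big)\le\frac{m^2g^2d}{2L^5}.
$$
Apply $e^x\le1+x+x^2$ for $|x|\le1$, then (H2) and (10). The left side of (12) is at most
$$
1+\kappa\Big(C|m|\,\|\beta\|\,S-\frac{c\,m^2\|\beta\|^2d}{L^5}\Big).
$$
Maximizing over $|m|\,\|\beta\|$ proves (12).

*Crossing the band.* Call a sample good if $|u|\le L$ and $\mathcal E$ holds. By Cauchy–Schwarz, a good sample increases $m^2$ by at most $\xi^2/R^2\le m_*^2$, from any state.

Suppose $|m_0|<m_*$ and all samples are good until $|m_t|$ first exceeds $3m_*$. After its last visit below $m_*$, the process enters $[m_*,2m_*]$ at some time $s$. It then stays in $[m_*,3m_*]$ until $m^2$ has increased by at least $5m_*^2$.

For each fixed $s$, consider
$$
\exp\big(\kappa(m_t^2-m_s^2)-(t-s)\vartheta\big),
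$$
stopped on leaving the band and set to zero at the first bad sample. By (12) this is a nonnegative supermartingale. Since $T\vartheta\le L^2=\kappa m_*^2$, a crossing that starts at $s$ has probability at most $e^{-4L^2}$.

Finally, $\mathbb P(|m_0|\ge m_*)\le2e^{-L^2/2}$. Each sample before the crossing is bad with probability at most $\varepsilon+2e^{-L^2/2}$. A union bound completes the proof. ∎

### C.3 Proofs of Theorems 3(b) and 2(d)

By Lemma 1, every run with $N=1$ has the form in Lemma 8, with $K=K(D)$.

**Theorem 3(b).** If $y$ takes at most $K$ values, reduce $g$ modulo the polynomial vanishing on those values and decrease $K$ accordingly. We keep the original value of $p$, so that $\mathrm{IE}(G_k)\ge p$ still holds. The matrix $(\mathbb Ey^{j+k})_{0\le j,k\le K}$ is then positive definite. All moments are finite, so (H1) follows from the Paley–Zygmund inequality.

Take $L=\log^{C'}d$ with $C'\ge a$ large. Polynomial growth and the sub-Weibull tails allow $\varepsilon=e^{-\log^2d}$ in (H2). Removing $\mathbf 1_{\mathcal E}$ changes the expectation there by $O(\sqrt\varepsilon)$.

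- If $p\ge2$, take $m_*=L^{10}d^{-1/2}$. Lemma 6, applied to $G_k$, allows $S=C(L^{11}d^{-1/2})^{p-1}$.
- If $p=1$, take $m_*=L^{-2}$ and $S=C$.

In both cases $3m_*<\log^{-a}d$, and $dm_*^2/(L^6S^2)\ge d^{(p-1)\vee1}/\log^Cd$. Lemma 8 gives the result. ∎

**Theorem 2(d).** As $\omega\to\infty$, the pair $(z,\ \omega z\bmod2\pi)$ converges in law to $(z,t)$, with $t$ uniform and independent of $z$. So the bounded label converges in law to $\cos(t-\frac zM\sin Mt)$, which has infinite support. The moment matrices of $y$ are thus uniformly positive definite for large $d$, and (H1) holds.

Take $L=\min\{\omega,d^{1/24}\}$, $m_*=L^{-2}$ and $\varepsilon=3e^{-L^2/2}$. Each $y^k$ is a convex combination of $T_0(y),\dots,T_k(y)$. Lemma 7(1) therefore gives (H2) with $S=Ce^{-L^2/5}$.

Lemma 8 with $T=\lfloor e^{L^2/4}\rfloor$ shows that $|m_t|\le\frac12$ throughout, with high probability. The last paragraph of Appendix B.5 then bounds the risk. ∎

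## D Proof of Proposition 5

Let $p=\max_kp_k$ and $e_i=\mathrm{He}_i/\sqrt{i!}$. Define
$$
f_l(s)=2l^{-2}(1-s^2)T_l'(s).
$$
Since $T_l'(\cos t)=l\sin(lt)/\sin t$, a uniform angle $t$ satisfies $\mathbb E[T_j'(\cos t)f_l(\cos t)]=\mathbf 1_{j=l}$.

For a random variable $X$ defined jointly with $z$, and $v\in\mathbb R^{K\times p}$, put
$$
X_v=X+\sum_{l\le K,\ i\le p}v_{li}\,f_l(X)e_i(z),\qquad \Phi^X(v)=\big(\mathbb E[T_j(X_v)e_i(z)]\big)_{j\le K,\ i\le p}.
$$
All indices start at one. The map $\Phi^X$ is polynomial in $v$, and its coefficients are linear in finitely many joint moments of $(X,z)$.

If $X=\cos t$ is independent of $z$, then $\Phi^X(0)=0$ and the derivative at zero is the identity. Hence there is $r>0$ with $\|\Phi^X(v)-v\|\le r/4$ for $\|v\|\le r$.

As $\nu\to\infty$, the joint moments of $(\cos\nu z,z)$ converge to those of $(\cos t,z)$, by the Riemann–Lebesgue lemma. For fixed $\nu$, the Taylor polynomials of $\cos\nu z$ converge to it in every $L^s(\varphi)$ with $s<\infty$, since they are dominated by $e^{\nu|z|}$. Thus some polynomial $X=X(z)$ satisfies $\|\Phi^X(v)-v\|\le r/2$ for $\|v\|\le r$.

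For $\|a\|\le r/2$, the map $v\mapsto a+v-\Phi^X(v)$ sends this ball into itself. By Brouwer's theorem it has a fixed point. The image of $\Phi^X$ therefore contains a neighborhood of zero.

Modulo constants, $T_1,\dots,T_K$ and $s,\dots,s^K$ are related by an invertible linear map, and constants are orthogonal to every $e_i$. So, for small $\epsilon>0$, we can choose $v$ with
$$
\mathbb E[X_v^ke_i(z)]=\epsilon\,\mathbf 1_{i=p_k}\qquad(k\le K,\ i\le p).
$$
The polynomial $\sigma_*=X_v$ has the required exponents. ∎
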